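# Sharp Thresholds for Learning Hidden Markov Models over Large Alphabets from Two-Factor Hankel Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden Markov model over $M$ letters is known to need, and under spectral conditions to be learnable from, a sample of $\Theta(M)$ letters. We find the constant. For class-based models with any number of states and equally frequent letters, we compute a number $c_*$ from the linear representation. With $cM$ letters and $c>c_*$, a polynomial-time algorithm built on a Hankel matrix of pairs of factors detects the classes and partly recovers them. For $c<c_*$, no sum of functions of at most $\gamma M$ letters each separates the sample from noise. For the symmetric two-state model, the threshold holds against all algorithms. In that case we also determine the optimal limiting perplexity for every $c$, and approach it arbitrarily closely in polynomial time.

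## 1 Introduction

Spectral methods infer a weighted automaton from a Hankel matrix of empirical frequencies (Hsu et al., 2009; Bailly et al., 2009). Denis, Gybels and Habrard (2014) showed that these matrices concentrate at rate $N^{-1/2}$, whatever their size. They also introduced variants in which the context of a factor is discounted by a parameter $\eta$. They left open the influence of $\eta$ and the use of several factors per string. Behind both questions lies a third: which statistics waste none of the sample?

This matters most when the alphabet is a vocabulary, of size $M$ comparable to the sample size $N$. The informative singular values are then of order $1/M$, so a deviation bound of order $N^{-1/2}$ requires $N\gtrsim M^2$. Huang, Kakade, Kong and Valiant (2018) reduced this to $O(M)$ using bigram counts. They also proved that $\Omega(M)$ letters are needed to tell a two-state model from noise. Their bounds differ by constant factors, and the choice of statistic affects precisely those factors.

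Our first contribution is an explicit threshold $N=c_*M$ for class-based hidden Markov models with any number of states. Above it, the classes can be detected and partly recovered in polynomial time (Theorem 1). Below it, all statistics up to a linear order fail (Theorem 2).

Our second contribution is the whole learning curve of the symmetric two-state model (Theorem 3). For every ratio $N/M$, we compute the best limiting perplexity of any learner and give a polynomial-time algorithm that comes arbitrarily close to it.

For that model, the two open questions receive exact answers: (i) two factors suffice to reach the information-theoretic threshold; (ii) the gap between them should be discounted with $\eta$ equal to the second eigenvalue of the hidden chain.

Our methods come from community detection, where the corresponding Kesten–Stigum threshold was predicted by Decelle et al. (2011) and established by Massoulié (2014) and Mossel et al. (2015, 2018). We use self-avoiding walks as in Hopkins and Steurer (2017). The closest general result is that of Liu et al. (2021), on independent constraints of bounded arity. Here the strings have unbounded length, and the sample may be a single string. The lower bound uses the notion of coordinate degree (see Kunisky, 2025). Theorem 3 follows the plan of Mossel et al. (2016), and its uniqueness step adapts an idea of Yu and Polyanskiy (2024).

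Section 2 sets up the model, Section 3 proves the theorems, and Section 4 evaluates the thresholds on examples.

## 2 Preliminaries

### 2.1 Norms and Conventions

We write $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Limits are taken as $M\to\infty$ with $N/M\to c\in(0,\infty)$. Constants $C$ do not depend on $M$ and may change from line to line. Running times count arithmetic operations.

### 2.2 Rational Stochastic Languages over a Large Alphabet

Fix a hidden Markov model with primitive transition matrix $P$ and stationary law $\pi$, whose states emit *classes* from a set $\mathcal Y$ of size $q\ge2$. Let $(Y_t)$ be its stationary output, and assume $\varpi_y=\Pr[Y_0=y]>0$ for all $y$.

Let $|\Sigma|=M$. A *partition* is a map $\tau:\Sigma\to\mathcal Y$ with $M\varpi_y$ letters in class $y$. We assume that these numbers are integers.

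To draw a string, run the stationary model, continue after each symbol with probability $\zeta>0$, and replace each class by a uniform letter of that class. For $\zeta<1$, this defines a rational stochastic language. Every letter has frequency $1/M$, so its frequency does not reveal its class.

The sample consists of the first $N$ letters $x_1,\dots,x_N$ of a sequence of independent strings, with the *breaks* between strings visible. Thus a break falls between consecutive positions independently with probability $1-\zeta$. We allow $\zeta=1$, which gives a single string. The learner knows the class process and $\zeta$, but not $\tau$.

Let $\mathbb P_\tau$ be the law of the sample and $\mathbb P$ its average over a uniform partition. Let $\mathbb P_0$ be the law with the same breaks and independent uniform letters. The hidden chain mixes exponentially fast, so portions of the sample separated by $\lceil\log^3M\rceil$ positions are independent under $\mathbb P_\tau$, up to $e^{-\Omega(\log^3M)}$ in total variation. We treat them as independent.

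Choose $\varphi:\mathcal Y\to\mathbb R^{q-1}$ with mean $0$ and identity covariance under $\varpi$, so that $1+\varphi(y)^T\varphi(y')=\mathbf 1_{y=y'}/\varpi_y$. Write $\varphi_a=\varphi(\tau_a)$, and let
$$R_k=\mathbb E\,\varphi(Y_0)\varphi(Y_k)^T\qquad(k\ne0).$$
Then $R_{-k}=R_k^T$, $\|R_k\|_2\le1$, and $R_k$ decays exponentially. For two positions of the same string,
$$\Pr[x_t=a,\ x_{t+k}=b]=M^{-2}\,(1+\varphi_a^TR_k\varphi_b).\tag{1}$$
The threshold is
$$c_*=1/\rho,\qquad \rho=\|\Phi\|_2,\qquad \Phi=\sum_{k\neq0}\zeta^{|k|}\,R_k\otimes R_k .$$

In the *symmetric model*, the hidden states are spins $\sigma_t=\pm1$ and the classes are $\pm1$, with
$$\mathbb E[\sigma_{t+1}\mid\sigma_t]=\lambda\sigma_t,\qquad \mathbb E[Y_t\mid\sigma_t]=\theta\sigma_t,\qquad 0<|\lambda|<1,\quad 0<\theta\le1.$$
Here $\varphi(y)=y$, $R_k=\theta^2\lambda^{|k|}$, and
$$c_*=\frac{1-\zeta\lambda^2}{2\zeta\theta^4\lambda^2}.$$

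### 2.3 Two-Factor Hankel Matrices and Learning Tasks

The *two-factor Hankel matrix* of a string $w$ has entries $\sum_{w=xuyvz}\eta^{|y|}$, indexed by $(u,v)$. We need only its block indexed by letters. By (1), the singular vectors of its centered mean lie in the range of $\Omega=(\varphi_a^T\varphi_b)_{a,b\in\Sigma}$. This matrix encodes the partition, and $\|\Omega\|_F=M\sqrt{q-1}$.

We consider three tasks.

- **Detection:** distinguish $\mathbb P$ from $\mathbb P_0$ with error probability tending to $0$.
- **Weak recovery:** output $\widehat\Omega$ whose correlation $\langle\widehat\Omega,\Omega\rangle/(\|\widehat\Omega\|_F\|\Omega\|_F)$ is bounded away from $0$ in probability. That is, for each $\varepsilon>0$, it exceeds some $\gamma>0$ with probability at least $1-\varepsilon-o(1)$.
- **Prediction:** output a law $\hat p$ on $\Sigma^n$, for fixed $n$. Its *gain* is $\mathbb E\log(M^n\hat p(w))$, where $\tau$ is uniform and $w$ is a fresh string of length $n$. This is the reduction in log-loss relative to the uniform model.

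## 3 Sharp Thresholds for Hankel Matrices

### 3.1 Learning above the Threshold

We replace the discount by matrix weights. Let $W_k$, for $0<|k|\le r$, be square matrices of a fixed size with $W_{-k}=W_k^T$. Define the symmetric matrices
$$\Psi=\sum_k\zeta^{|k|}W_k\otimes R_k,\qquad \Gamma=\sum_k\zeta^{|k|}W_k\otimes W_k,$$
and assume throughout this subsection that
$$c\,\|\Psi\|_2^2>\|\Gamma\|_2.\tag{2}$$

Cut from the sample $K\sim N/B$ independent blocks of length $B=\lceil\log^4M\rceil$. For a block $b$ and letters $u\ne v$, put
$$H_b[u,v]=\sum_{t,k}W_k\,\big(\mathbf 1_{x_t=u,\ x_{t+k}=v}-M^{-2}\big),$$
where $t$ and $t+k$ range over positions of the block that lie in the same string. Note that $H_b[v,u]=H_b[u,v]^T$.

Let $\kappa_k=K(B-|k|)\zeta^{|k|}/M$, which tends to $c\zeta^{|k|}$. Define $\Psi_M$ and $\Gamma_M$ as above with $\kappa_k$ in place of $\zeta^{|k|}$, and let $\alpha=\|\Psi_M\|_2$ and $\beta=\|\Gamma_M\|_2$. By (2), $\beta/\alpha^2$ has a limit smaller than $1$. Choose an even $\ell=\Theta(\log M)$ with $(\beta/\alpha^2)^\ell\le1/M$.

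For $u\neq v$, let
$$\widehat\Omega_{uv}=\sum\operatorname{tr}\big(H_{b_1}[w_0,w_1]\cdots H_{b_\ell}[w_{\ell-1},w_\ell]\big),$$
where the sum is over distinct blocks $b_1,\dots,b_\ell$ and distinct letters $u=w_0,\dots,w_\ell=v$. Set $\widehat\Omega_{uu}=0$. Let $T$ be the same sum over all closed walks, where $w_\ell=w_0$ and the letters are otherwise distinct.

We first compute the moments of one block.

**Lemma 1.** *Let $e=(u,v)$ and $e'$ be pairs of distinct letters. Then $K\,\mathbb E\|H_b[e]\|_2=O(1/M)$ and*
$$K\,\mathbb EH_b[e]=\frac1M\sum_k\kappa_k(\varphi_u^TR_k\varphi_v)W_k .$$
*The matrix $K\,\mathbb E(H_b[e]\otimes H_b[e'])$ is $O(B/M^3)$ if $e$ and $e'$ share no letter, and $O(M^{-2})$ if they share exactly one. For $e'=e$ it equals*
$$\frac1M\sum_k\kappa_k(1+\varphi_u^TR_k\varphi_v)\,W_k\otimes W_k+O(M^{-2}).\tag{3}$$
*These matrices depend only on the classes of the letters and the equalities between them.*

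*Proof.* The first two claims follow from (1). Expand the tensor product. The terms containing a centering contribute $O(KB^2/M^4)=O(B/M^3)$.

Every other term prescribes the letters at $j\in\{2,3,4\}$ positions, an event of probability $O(M^{-j})$. There are $O(B^2)$ terms with $j=4$ and $O(B)$ with $j\le3$. The case $j=3$ requires a shared letter. The case $j=2$ requires two shared letters, and gives the main term of (3). The last claim holds by symmetry within classes. ∎

The next lemma lets us treat the classes of distinct letters as independent without losing cancellations.

**Lemma 2.** *Let $j=O(\log M)$ and $g:\mathcal Y^j\to\mathbb R$. Suppose that, under $\varpi^{\otimes j}$, every conditional expectation of $g$ given $i\ge 0$ coordinates is at most $AC^i$ in absolute value, where $C\ge1$. Then*
$$M^{-j}\sum_{w_1,\dots,w_j\ \mathrm{distinct}}g(\tau_{w_1},\dots,\tau_{w_j})=\mathbb Eg+O(Aj^2/M).$$

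*Proof.* The indicator that $w$ has distinct entries is the sum of the signs of the permutations of coordinates that fix $w$. The identity contributes $\mathbb Eg$. There are at most $j^{2i}$ permutations with $j-i$ cycles. Each moves at most $2i$ coordinates and fixes $M^{j-i}$ tuples, so it contributes at most $AC^{2i}M^{-i}$. Sum over $i\ge1$. ∎

**Lemma 3.** *Let $t_\ell=\operatorname{tr}\Psi_M^\ell\ge\alpha^\ell$. Under $\mathbb P_\tau$, the ratios $\langle\widehat\Omega,\Omega\rangle/(Mt_\ell)$ and $T/t_\ell$ tend to $1$ in probability, and $\mathbb E\|\widehat\Omega\|_F^2=O(\alpha^{2\ell})$. Under $\mathbb P_0$, $\mathbb ET^2=o(\alpha^{2\ell})$.*

*Proof.* **1. Stretches.** For $\mathbf k=(k_1,\dots,k_i)$, let $\kappa_{\mathbf k}$, $W_{\mathbf k}$ and $R_{\mathbf k}$ denote ordered products. Multiply the means of Lemma 1 along $i$ consecutive edges from $u$ to $v$, and average over independent inner classes. Apart from a factor $M^{-i}$, the result is
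$$\sum_{\mathbf k}\kappa_{\mathbf k}(\varphi_u^TR_{\mathbf k}\varphi_v)W_{\mathbf k}=(I\otimes\varphi_u)^T\,\Psi_M^i\,(I\otimes\varphi_v)=O(\alpha^i).\tag{4}$$
The same operation on the main term of (3) gives
$$\sum_{\mathbf k}\kappa_{\mathbf k}(1+\varphi_u^TR_{\mathbf k}\varphi_v)\,W_{\mathbf k}\otimes W_{\mathbf k}=O(\beta^i).\tag{5}$$
Indeed, $\|R_{\mathbf k}\|_2\le1$ and $\sum_{\mathbf k}\kappa_{\mathbf k}\|W_{\mathbf k}\|_F^2=\operatorname{vec}(I)^T\Gamma_M^i\operatorname{vec}(I)$. The constants in (4) and (5) do not depend on $i$.

**2. Means.** Fixing the class of an inner letter cuts a stretch in two, and costs a constant factor in these bounds. So Lemma 2 applies. The number of choices of blocks is $(1+o(1))K^\ell$, and $\sum_{\mathbf k}\kappa_{\mathbf k}\operatorname{tr}W_{\mathbf k}\operatorname{tr}R_{\mathbf k}=t_\ell$. Hence
$$\mathbb E\langle\widehat\Omega,\Omega\rangle=(1+o(1))Mt_\ell,\qquad \mathbb ET=(1+o(1))t_\ell .$$

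**3. Patterns.** Second moments are sums over pairs of walks. Call two edges, one from each walk, *matched* if they use the same block. When matched edges join the same two letters, split their expectation into the main term and the remainder of (3), transposing the second factor if the directions are opposite.

A matched pair carrying the main term is a *doubled edge*. Every other matched pair is a *defect*. A defect is *near* if its edges share a letter, and *far* otherwise. A *pattern* records the equalities between letters, the matching, and which pairs are doubled.

The common letters and the doubled edges form disjoint paths, possibly reduced to one letter. Call them *contacts*. Consider a pattern with $J$ contacts, $s$ doubled edges and $J'$ far defects. It has $2\ell+2-s-J$ distinct letters. Each walk has at most two undoubled edges touching a given contact. So there are at most $2J$ near defects, and at most $C^J$ ways of choosing them.

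After summing over blocks, Lemma 1 gives the edges a total factor $M^{-(2\ell-s)}(B/M)^{J'}$. Fix the classes at the ends of the walks, of the contacts and of the defective edges. Apart from the defects, what remains is $O(1+J+J')$ stretches, each of type (4) or (5), with disjoint sets of inner letters. Expand both traces in matrix entries at the cuts. Fixing further classes costs a constant factor each.

By Lemma 2, the pattern therefore contributes at most
$$C^{1+J+J'}\,M^{2-J}\,(B/M)^{J'}\,\alpha^{2\ell}\,(\beta/\alpha^2)^s\tag{6}$$
in absolute value. This remains true after inserting a bounded function of the classes at the ends of the walks.

**4. Summation.** A contact is specified by a starting index in each walk, a direction and a length. The sum over its length in (6) is geometric. So each contact costs $O(\ell^2/M)$, and each far defect costs $O(\ell^2B/M)$.

In $\mathbb E\langle\widehat\Omega,\Omega\rangle^2$, the patterns with $J+J'\ge1$ thus contribute $o(M^2\alpha^{2\ell})$. The empty pattern contributes $(1+o(1))M^2t_\ell^2$ by Lemma 2. Chebyshev's inequality gives the first limit.

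In $\mathbb E\|\widehat\Omega\|_F^2$, the two walks have the same first letter and the same last letter. If these lie in one contact, then $J=1$ and $s=\ell$, and (6) is $O(M\beta^\ell)=O(\alpha^{2\ell})$. Otherwise they lie in two contacts, each specified by its length alone, and the sum is again $O(\alpha^{2\ell})$.

For closed walks, (6) holds with $M^{-J}$ in place of $M^{2-J}$. The only exceptions are the $2\ell$ patterns in which the whole cycle is doubled, and each of them contributes $O(\beta^\ell)$. Thus $\operatorname{Var}T=o(\alpha^{2\ell})$.

Finally, $\mathbb P_0$ is the model with independent classes. There the left side of (4) vanishes and (5) still holds. So (6) remains valid with the same $\alpha$ and $\beta$, and the empty pattern contributes nothing. ∎

**Theorem 1.** *Under condition (2), detection and weak recovery can be performed in polynomial time, uniformly in $\tau$. In particular, they can be performed whenever $c>c_*$.*

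*Proof.* By Lemma 3, the test $T>t_\ell/2$ detects. By Lemma 3 and Markov's inequality, $\widehat\Omega$ weakly recovers.

To compute them, use color coding (Alon et al., 1995). Color the letters at random with $\ell+1$ colors and the blocks with $\ell$ colors. The sum over walks without a repeated color is computed by dynamic programming in time $4^\ell\,\mathrm{poly}(M)$. Each walk survives with a known probability $e^{-O(\ell)}$, so rescaling gives an unbiased estimate.

By Lemma 1, the sum of the absolute values of all terms has expectation at most $MC^\ell$. It is therefore polynomial in $M$ with probability tending to $1$. Averaging polynomially many colorings reduces the error to $o(\alpha^\ell)$.

If $c>c_*$, take $W_k=R_k$ for $|k|\le r$. Then $\Psi=\Gamma\to\Phi$ as $r\to\infty$, so (2) holds for a fixed large $r$. ∎

The degree of the polynomial grows as $c$ approaches $c_*$.

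### 3.2 Lower Bound for Any Number of Factors

A statistic has *order $D$* if it is a sum of functions that each depend on the breaks and on the letters at no more than $D$ positions. A count of several factors of total length $m$, with arbitrary gaps and weights, has order $m$. A polynomial of degree $j$ in such counts has order $jm$. The statistic $T$ above has order $O(\log M)$.

Let $Y,Y'$ be two copies of the class sequence of the sample, independent given common breaks. For a complex square matrix $X$ of size $q-1$, put
$$\xi_t=\varphi(Y_t)^TX\varphi(Y'_t),\qquad Z(X)=\mathbb E\prod_{t=1}^N(1+\xi_t).$$

**Lemma 4.** *For $X$ in a fixed neighborhood of $0$,*
$$|Z(X)|\le C\exp\big(N(\rho/2+C\|X\|_F)\|X\|_F^2\big).$$
*In the symmetric model, $0\le Z(X)\le\exp(N\rho X^2/2)$ for all $X\in[-1,1]$.*

*Proof.* The pair of hidden states is a Markov chain with primitive transition matrix $P_2=\zeta P^{\otimes2}+(1-\zeta)(\mathbf 1\pi^T)^{\otimes2}$. We have $Z(X)=(\pi^{\otimes2})^T(D_XP_2)^N\mathbf 1$, where $D_X$ is diagonal and affine in $X$, with $D_0=I$.

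The dominant eigenvalue of $P_2$ is simple. Hence, uniformly near $0$,
$$Z(X)=a(X)\,e^{Nf(X)}(1+o(1)),$$
with $a$ and $f$ analytic, $a(0)=1$ and $f(0)=0$. The Taylor coefficients of $N^{-1}\log Z$ therefore converge to those of $f$.

Now $\mathbb E\xi_t=0$ and $\mathbb E\xi_t\xi_{t+k}=\zeta^k\operatorname{vec}(X)^T(R_k\otimes R_k)\operatorname{vec}(X)$ for $k\ge1$. So
$$f(X)=\tfrac12\operatorname{vec}(X)^T\Phi\operatorname{vec}(X)+O(\|X\|_F^3),$$
which proves the first claim.

In the symmetric model, $Z(X)=\mathbb E\prod_t(1+\theta^2Xs_t)$, where $s_t=\sigma_t\sigma'_t$ is a symmetric chain with correlation $\zeta\lambda^2$. Its odd moments vanish. For $t_1<\dots<t_{2j}$, we have $\mathbb E\prod_i s_{t_i}=\prod_i(\zeta\lambda^2)^{t_{2i}-t_{2i-1}}$. Hence
$$Z(X)\le\prod_{t<t'}\big(1+\theta^4X^2(\zeta\lambda^2)^{t'-t}\big)\le e^{N\rho X^2/2}.\qquad∎$$

**Lemma 5.** *Let $\tau,\tau'$ be independent uniform partitions, and $X=M^{-1}\sum_a\varphi(\tau_a)\varphi(\tau'_a)^T$. For $\kappa<1$ and all small enough $\varepsilon>0$,*
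$$\mathbb E\big[e^{\kappa M\|X\|_F^2/2}\,\mathbf 1_{\|X\|_F\le\varepsilon}\big]=O(1),\qquad \Pr[\|X\|_F>\varepsilon]\le e^{-\Omega(M)}.$$
*In the symmetric model, the indicator can be removed.*

*Proof.* The joint empirical law $\nu$ of $(\tau_a,\tau'_a)$ is in affine bijection with $X$. It lies on a lattice of dimension $(q-1)^2$ and mesh $1/M$, and each value has probability
$$\frac{\prod_y((M\varpi_y)!)^2}{M!\,\prod_{y,y'}(M\nu_{yy'})!}.$$
By Stirling's formula, this is at most $\mathrm{poly}(M)\,e^{-M\,\mathrm{KL}(\nu\|\varpi\otimes\varpi)}$. The prefactor is $O(M^{-(q-1)^2/2})$ near $X=0$.

The divergence vanishes only at $X=0$, and equals $\|X\|_F^2/2+O(\|X\|_F^3)$. The first expectation is thus bounded by a Riemann sum of a Gaussian function, and the tail bound follows as well. In the symmetric model the divergence is at least $X^2/2$ everywhere, so the region $|X|>\varepsilon$ contributes $o(1)$. ∎

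**Theorem 2.** *Let $c<c_*$. There are $\gamma,C>0$ such that, for large $M$, every statistic $U$ of order at most $\gamma M$ satisfies*
$$|\mathbb E_{\mathbb P}U-\mathbb E_{\mathbb P_0}U|\le C\sqrt{\operatorname{Var}_{\mathbb P_0}U}.$$
*In the symmetric model this holds for all statistics, and detection is impossible.*

*Proof.* Given the breaks, the density of $\mathbb P_\tau$ with respect to $\mathbb P_0$ is
$$\mathbb E_Y\prod_t\big(1+\varphi(Y_t)^T\varphi_{x_t}\big).$$
Under $\mathbb P_0$, the $\varphi_{x_t}$ are independent and centered. Expanding the product therefore gives the orthogonal decomposition of this density by sets of positions. The projection of $d\mathbb P/d\mathbb P_0$ onto the statistics of order $D$ has squared norm $\mathbb E\,Z_{\le D}(X)$, where $X$ is as in Lemma 5 and $Z_{\le D}$ is the part of the polynomial $Z$ of degree at most $D$. By Cauchy–Schwarz, it suffices to bound this expectation.

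Choose $\kappa\in(c\rho,1)$, and then small $\delta,\varepsilon>0$. For $\|X\|_F\le\varepsilon$, Cauchy's estimates and Lemma 4 give
$$|Z_{\le D}(X)|\le(1+\delta^{-1})\max_{|z|=1+\delta}|Z(zX)|\le Ce^{\kappa M\|X\|_F^2/2}.$$
By Lemma 5, this region contributes $O(1)$.

Elsewhere, $|Z_{\le D}(X)|\le\sum_{j\le D}\binom NjC^j\le(eCN/D)^D$. For $D=\lfloor\gamma M\rfloor$ and $\gamma$ small, the tail bound of Lemma 5 absorbs this quantity.

In the symmetric model, the last statements of Lemmas 4 and 5 bound $\mathbb EZ(X)$ itself. Taking $U$ to be the indicator of a test then rules out detection. ∎

### 3.3 The Learning Curve of the Symmetric Model

We now consider the symmetric model. The knowledge one can acquire about the class of a letter will be described by a channel.

A *channel* is a symmetric observation of a uniform sign. We identify it with the law $\mu$ of the posterior mean $m\in[-1,1]$. Let $\mathbf 0$ be the trivial channel and $\mathbf 1$ the perfect one. For $a\in[0,1]$, let $a\mu$ be the law of $am$. Let $\mu\oplus\nu$ be the channel made of two conditionally independent observations. In a mixture of channels, the observer knows which one is used.

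Put $\psi_\mu(t)=\int\max(|m|,t)\,d\mu$ for $t\in[0,1]$, and write $\mu\preceq\nu$ if $\psi_\mu\le\psi_\nu$. This is the convex order. By Blackwell's theorem (1953), it holds exactly when $\mu$ can be simulated from $\nu$, so the operations above are monotone. Pointwise convergence of $\psi_\mu$ is equivalent to weak convergence of $\mu$.

Suppose that a letter occurs a Poisson$(c)$ number of times. Around each occurrence, the classes at the other positions of the string within distance $r$ are seen through $\mu$. The resulting channel $Q_r\mu$ for the class of the letter is given by
$$\nu_0=\mathbf 0,\qquad \nu_{i+1}=\begin{cases}|\lambda|\,(\theta\mu\oplus\nu_i)&\text{with probability }\zeta,\\ \mathbf 0&\text{otherwise,}\end{cases}$$
$$F_r\mu=\theta(\nu_r\oplus\nu_r),\qquad Q_r\mu=(F_r\mu)^{\oplus j}\quad\text{with }j\sim\mathrm{Poisson}(c).$$
Define $F_r^+$ and $Q_r^+$ by starting from $\nu_0=\mathbf 1$. This corresponds to also revealing the spins at distance $r$.

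**Lemma 6.** *The maps $F_r$ and $F_r^+$ converge uniformly to a common limit $F$, and $Q_r$ and $Q_r^+$ to a common limit $Q$. The map $Q$ is continuous and monotone in $(\mu,c)$. For $a\in[0,1]$ and every $j$,*
$$(F(a\mu))^{\oplus j}\succeq a\big((F\mu)^{\oplus j}\big).\tag{7}$$

*Proof.* Along a string, half log-odds are transmitted by the map $x\mapsto\operatorname{artanh}(\lambda\tanh x)$. This map is bounded and $|\lambda|$-Lipschitz. Information at distance $r$ or more thus changes the log-odds from one occurrence by $O(|\lambda|^r)$, which proves convergence.

If $|m|=u$ under $\mu$ and $|m|=v$ under $\nu$, a direct computation gives
$$\psi_{\mu\oplus\nu}(t)=\max\big\{t,\ u,\ v,\ \tfrac12\big(u+v+t(1-uv)\big)\big\}.$$
General channels are mixtures of these. So $\oplus$ is continuous, and hence so is $Q$. Monotonicity is inherited from the operations.

For both $a(\mu\oplus\nu)$ and $a\mu\oplus a\nu$, the first three entries of the maximum are $t,au,av$. The last entries are, respectively,
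$$\tfrac12\big(a(u+v)+t(1-uv)\big)\quad\text{and}\quad\tfrac12\big(a(u+v)+t(1-a^2uv)\big).$$
Hence $a\mu\oplus a\nu\succeq a(\mu\oplus\nu)$, an inequality of Evans et al. (2000). Applying it throughout the recursion gives (7). ∎

The channels $Q^h\mathbf 1$ decrease to a fixed point $\mu_c$ of $Q$. The next lemma shows that an arbitrarily weak start leads to the same limit as a perfect one.

**Lemma 7.** *For every $\mu\ne\mathbf 0$, we have $Q^h\mu\to\mu_c$. If $c\le c_*$, then $\mu_c=\mathbf 0$.*

*Proof.* Since $Q^h\mu\preceq Q^h\mathbf 1$, only a lower bound is needed, and we may assume $\mu_c\neq\mathbf 0$. Let $a_h$ be the largest $a\le1$ with $a\mu_c\preceq Q^h\mu$. Jensen's inequality gives $a_0\ge\int|m|\,d\mu>0$, and $a_h$ is nondecreasing by (7). We show that $a_h\to1$.

Fix $\bar a<1$ and put $\Delta=(1-\bar a)/3$. The channel $F(a_0\mu_c)$ is nontrivial, so for some $j$ its $j$-th power has $\mathbb E|m|\ge\bar a+2\Delta$. Let $p_j>0$ be the Poisson weight of $j$.

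For $a\in[a_0,\bar a]$, compare $Q(a\mu_c)$ with $a\mu_c=aQ\mu_c$, term by term in the Poisson mixture. By (7), no term of $\psi$ is smaller for the former. For $t\le\bar a+\Delta$, the $j$-th term is larger by at least $\Delta$, since $|m|\le\bar a$ under $aQ\mu_c$. With $a'=a+p_j\Delta$, this gives
$$\psi_{Q(a\mu_c)}(t)\ge\psi_{a\mu_c}(t)+p_j\Delta\ge\psi_{a'\mu_c}(t).$$
For $t>\bar a+\Delta$, we have $\psi_{a'\mu_c}(t)=t$, so the outer inequality is automatic. Thus $a_{h+1}\ge a_h+p_j\Delta$ as long as $a_h\le\bar a$. This proves the first claim.

For the second, let $\chi(\mu)=\int m^2d\mu$. Then $\chi(a\mu)=a^2\chi(\mu)$. Also $\chi(\mu\oplus\nu)\le\chi(\mu)+\chi(\nu)$, since for magnitudes $u,v$ with $uv<1$ the left side is $(u^2+v^2-2u^2v^2)/(1-u^2v^2)$. The recursion gives $\chi(F\mu)\le\rho\chi(\mu)$. For $\mu\ne\mathbf 0$ and $j\sim\mathrm{Poisson}(c)$,
$$\chi(Q\mu)\le\mathbb E\min\big(1,j\rho\chi(\mu)\big)<c\rho\,\chi(\mu).$$
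So there is no nontrivial fixed point when $c\rho\le1$. ∎

We now relate $Q$ to the sample. The *$(h,r)$-neighborhood* of a letter is built in generations, with that letter as generation $0$. For each letter of generation $i<h$, take its unexplored occurrences and the windows of radius $r$ around them, stopped at breaks. The letters at the other positions of these windows form generation $i+1$.

**Lemma 8.** *Fix $h,r$ and a bounded number of distinct letters. Under $\mathbb P_\tau$, their neighborhoods, marked with classes and spins, converge in total variation to independent trees. In these trees, each expanded letter has Poisson$(c)$ new occurrences, and each window has the stationary law conditioned on its central class. Given the marks, the new letters are asymptotically independent and uniform in their classes.*

*Proof.* Condition on the breaks, spins and classes at all positions. By the ergodic theorem, each class occupies $N/2+o(N)$ positions, and the empirical law of the marked windows tends to the stationary law. The letters are now independent and uniform in their classes.

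During the exploration, a letter occupies each unexplored position of its class independently with probability $(2+o(1))/M$. Its new occurrences are therefore asymptotically a Poisson$(c)$ number of uniform positions of that class. The number of steps is bounded in probability, and each step meets an earlier window or letter with probability $o(1)$. ∎

**Lemma 9.** *Let $f$ be multilinear on $[-1,1]^n$, and let $g$ be continuous and convex on its range. For independent uniform letters $a_1,\dots,a_n$, under $\mathbb P$,*
$$\limsup\ \mathbb E\,g\big(\mathbb E[f(\tau_{a_1},\dots,\tau_{a_n})\mid\text{sample},\,a]\big)\le\int g(f(m))\,d\mu_c^{\otimes n}(m).$$

*Proof.* Given the sample, the weight of $(\sigma,\tau)$ is proportional to
$$\mathbf 1_{\sum_b\tau_b=0}\ \prod_t(1+\theta\sigma_t\tau_{x_t})\prod_{t,\,t+1\text{ in one string}}(1+\lambda\sigma_t\sigma_{t+1}).$$
Consider the $n$ neighborhoods. Call *inner* the classes of their letters of generation less than $h$, and the spins at distance less than $r$ from the centers of their windows. Reveal everything except the inner variables and the classes of the letters absent from the sample. By Jensen's inequality, this can only increase the left side.

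When the neighborhoods are disjoint trees, the posterior of the inner variables is the product of the tree posteriors, weighted by the number of balanced completions on the other absent letters. By Lemma 8 and Chebyshev's inequality, each class has $(e^{-c}/2+o(1))M$ absent letters with probability tending to $1$. The number of completions is then a nearly central binomial coefficient. It varies by a factor $1+o(1)$ as the inner variables change.

The $n$ classes are thus asymptotically independent under the posterior, and their posterior means are asymptotically independent with law $(Q_r^+)^h\mathbf 1$. Let $r\to\infty$, then $h\to\infty$. ∎

Define
$$\Lambda_n(m)=\mathbb E\prod_{t=1}^n(1+m_tY_t),\qquad G_n(\mu)=\int\Lambda_n\log\Lambda_n\,d\mu^{\otimes n}.$$
The function $\Lambda_n$ is multilinear, even, and positive on $[-1,1]^n$. Given its length, a string $a_1\cdots a_n$ has probability $M^{-n}\Lambda_n(\tau_{a_1},\dots,\tau_{a_n})$.

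**Theorem 3.** *In the symmetric model, let $c>0$ and $n\ge2$.*

1. *Every learner has gain at most $G_n(\mu_c)+o(1)$.*
2. *$G_n(\mu_c)>0$ if and only if $c>c_*$. For $c\le c_*$, weak recovery is impossible.*
3. *For every $\varepsilon>0$, a polynomial-time learner outputs a two-state hidden Markov model with gain at least $G_n(\mu_c)-\varepsilon-o(1)$.*

*Proof.* The best predictor is the posterior predictive law. So claim 1 is Lemma 9 with $f=\Lambda_n$ and $g(x)=x\log x$.

If $\mu_c=\mathbf 0$, Lemma 9 with $f=m_1m_2$ and $g(x)=x^2$ gives $\mathbb E\|\mathbb E[\Omega\mid\text{sample}]\|_F^2=o(M^2)$. Every estimator then has expected correlation $o(1)$, which excludes weak recovery. By Theorem 1 and Lemma 7, it follows that $\mu_c\neq\mathbf 0$ exactly when $c>c_*$. In that case $\Lambda_n$ has mean $1$ under $\mu_c^{\otimes n}$ and is not constant, because the coefficient of $m_1m_2$ is $\theta^2\lambda$. Strict convexity gives claim 2.

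For claim 3, we may assume $c>c_*$. As $c'\uparrow c$, the channels $\mu_{c'}$ increase to a nontrivial fixed point of $Q$, which is $\mu_c$ by Lemma 7. Choose $c'=(1-2\delta)c>c_*$, with $\delta>0$, such that $G_n(\mu_{c'})\ge G_n(\mu_c)-\varepsilon$. Split the sample into three independent parts, of lengths about $c'M$, $\delta cM$ and $\delta cM$.

**Step 1: a list of scores.** Apply Theorem 1 to the first part, and symmetrize its output. For some $\gamma_1>0$, the correlation of $\widehat\Omega$ with $\Omega=\tau\tau^T$ is at least $\gamma_1$ with probability at least $1-\varepsilon-o(1)$. If $(v_i)$ is an orthonormal eigenbasis, Cauchy–Schwarz gives
$$\tau^T\widehat\Omega\,\tau\le\|\widehat\Omega\|_F\sqrt M\max_i|\langle v_i,\tau\rangle|.$$
So some eigenvector $v$ has $|\langle v,\tau\rangle|\ge\gamma_1\sqrt M$.

Put $D(t)=\sum_{a:v_a>t}\tau_a$. Since $\tau$ is balanced, $\langle v,\tau\rangle=\int D(t)\,dt$ and $|D(t)|\le t^{-2}$. Hence $|\langle v,\tau\rangle|\le4\max_t|D(t)|^{1/2}$.

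To each of the at most $M^2$ sets $S=\{a:v_{i,a}>t\}$, attach the score $z=\mathbf 1_S-|S|/M$. Its average on class $y$ is $y\omega$, where $\omega=\langle z,\tau\rangle/M$. One of these scores has $|\omega|\ge2\gamma_0$, with $\gamma_0=\gamma_1^2/32$.

**Step 2: selection.** In the second part, $\mathbb E\,z(x_t)z(x_{t+1})=\zeta\theta^2\lambda\omega^2$. Average over well-separated pairs of positions. By Hoeffding's inequality, this estimates $|\omega|$ within $o(1)$ for all scores at once. Keep the score with the largest estimate $\hat\omega$. Let $\mathcal E$ be the event that Steps 1 and 2 succeed.

**Step 3: independent hints.** The errors of $z$ depend on the first part, which we need to use again. The third part removes this dependence. For each letter $b$, pick a random occurrence of $b$ in the third part, and let $b'$ be the next letter. Draw a sign $e_b$ with mean
$$\operatorname{sgn}(\lambda)\,z(b')\min(1,\gamma_0/\hat\omega).$$
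If there is no such $b'$, draw a fair sign.

Condition on $\tau$ and the first two parts, and suppose that $\mathcal E$ holds. By Lemma 8, the hints of any bounded set of letters are asymptotically independent, with means $\operatorname{sgn}(\omega)\,\gamma\,\tau_b+o(1)$, where
$$\gamma=(1-e^{-\delta c})\,\zeta\theta^2|\lambda|\gamma_0>0.$$
Up to one global sign, they are fresh outputs of the channel $\gamma\mathbf 1$.

**Step 4: propagation.** By Lemmas 6 and 7, applied with density $c'$, choose $h$ and then $r$ such that $\mu=Q_r^h(\gamma\mathbf 1)$ satisfies $G_n(\mu)\ge G_n(\mu_{c'})-\varepsilon$.

For each letter $a$, take its $(h,r)$-neighborhood in the first part. If this is a tree, let $\hat m_a$ be the posterior mean of its root given the hints on generation $h$, read as outputs of $\gamma\mathbf 1$. Otherwise let $\hat m_a=0$. Output the model with the true transitions in which state $\sigma$ emits $a$ with probability proportional to $1+\theta\sigma\hat m_a$. If the average $\bar m$ of the $\hat m_a$ exceeds $1/2$ in absolute value, output the uniform model instead.

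**The gain.** Let $m^\circ_a$ be the values that Step 4 would produce from ideal independent hints of mean $\gamma\tau_b$. For uniform letters $a_1,\dots,a_n$, Lemma 8 shows that the pairs $(\tau_{a_i},m^\circ_{a_i})$ converge to independent input–output pairs of $\mu$. By Step 3, on $\mathcal E$ we can couple the two procedures so that $\hat m_{a_i}=\operatorname{sgn}(\omega)\,m^\circ_{a_i}$ for all $i$, except with probability $o(1)$.

Taking two letters gives
$$\mathbb E[\mathbf 1_{\mathcal E}\,\bar m^2]\le\mathbb E\Big(\frac1M\sum_am^\circ_a\Big)^2+o(1)=o(1).$$
So on $\mathcal E$, we have $M^n\hat p(a_1\cdots a_n)=\Lambda_n(\hat m_{a_1},\dots,\hat m_{a_n})+o(1)$ in probability. The global sign has no effect, because $\Lambda_n$ is even.

The gain equals
$$\mathbb E\big[\Lambda_n(\tau_{a_1},\dots,\tau_{a_n})\log\big(M^n\hat p(a_1\cdots a_n)\big)\big].$$
The integrand is bounded by a constant that depends only on $n,\lambda,\theta$. By multilinearity, the gain is therefore $G_n(\mu)+O(\varepsilon)+o(1)$. Rescaling $\varepsilon$ completes the proof. ∎

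After a random relabeling of the alphabet, the learner performs equally well for every partition. So $G_n(\mu_c)$ is also the limiting minimax gain.

## 4 Examples

**Influence of $\eta$.** In the symmetric model, take $W_k=\eta^{|k|-1}$ with $|\eta|<1$ and $r$ large. Condition (2) becomes $c>c(\eta)$, where
$$c(\eta)=\frac{(1-\zeta\eta\lambda)^2}{2\zeta\theta^4\lambda^2(1-\zeta\eta^2)}.$$
The minimum is attained at $\eta=\lambda$ and equals $c_*$. The table evaluates this formula for $\theta=\zeta=1$.

| $\lambda$ | bigrams ($\eta=0$) | $\eta=1/2$ | $\eta=\lambda$ (threshold $c_*$) |
|---|---|---|---|
| 0.5 | 2.000 | 1.500 | 1.500 |
| 0.9 | 0.617 | 0.249 | 0.117 |
| 0.99 | 0.510 | 0.173 | 0.010 |

The bigram bound exceeds the threshold by the factor $1/(1-\zeta\lambda^2)$, which is unbounded. For $\lambda=0.99$, learning begins when about 99% of the vocabulary has never been seen.

**Many states.** The restriction on the order in Theorem 2 cannot be removed in general. Let $\zeta=1$, and let $Y$ be the chain on $q$ classes that stays put with probability $1/4$ and is otherwise redrawn uniformly. Then $R_k=4^{-|k|}I$ and $c_*=15/2$.

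Let $L_\tau=d\mathbb P_\tau/d\mathbb P_0$, and test whether $\max_\tau L_\tau>Mq^M$. Under $\mathbb P_0$, this has probability at most $1/M$, by Markov's inequality and a union bound. Under $\mathbb P_\tau$,
$$N^{-1}\log L_\tau\to\log q-H(Y_1\mid Y_0)\ge\tfrac14\log q-\log2.$$
For large $q$, exhaustive search therefore detects at $c=5<c_*$. Banks et al. (2016) found the same phenomenon in block models.

## 5 Conclusion

We have located the sample size at which Hankel statistics begin to reveal a class-based hidden Markov model over a large alphabet. Pairs of factors, weighted by the correlations of the class process, reach this threshold. Statistics with more factors, up to a linear order, cannot separate the model from noise below it.

For the symmetric two-state model, the threshold and the whole learning curve are optimal among all learners. For general models, the lower bound concerns statistics of order at most $\gamma M$. It is evidence of computational hardness, but not a proof of it.

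Three questions remain open: the learning curve with more states, the extension to unequal letter frequencies such as Zipf's law, and whether the threshold can be reached in nearly linear time.
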